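\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}

\title{Tight bounds on the extra capacity needed for stable matchings in hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a hypergraph whose vertices have capacities and preferences over their edges, a stable matching need not exist. One may then ask by how much the capacities have to be raised in order to create one. For edges of size at most $k$, the rounding method of Nguyen and Vohra, as extended by Cs\'aji, shows that an increase of $O(k)$ suffices. We prove that for unit capacities the right order is $\log k$, the same as that of the integrality gap in the $k$-set cover problem. More generally, for capacities at most $q \le k^{\alpha}$, with $\alpha<1$ fixed, the right order is $\log k+\sqrt{q\log k}$. For unrestricted capacities it is at least $\sqrt{k}$, which matches the bound predicted by the Beck-Fiala conjecture. The lower bounds apply to all stable matchings, whether or not they arise by rounding. We also consider the weaker stable sets that Berger and Holzman introduced for triples. In a $k$-uniform hypergraph on $n$ vertices these need only $O(n/k)$ edges, but we show that some vertex may have to lie in $\Omega(\log k/\log\log k)$ of them.
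\end{abstract}

\section{Introduction}
In this paper a \emph{hypergraph} $H=(V,E)$ consists of a finite set $V$ of vertices and a finite family $E$ of non-empty subsets of $V$, the edges. The same subset may occur several times, and its copies count as different edges. If this does not happen, $H$ is \emph{simple}. The largest size of an edge is the \emph{rank} of $H$, and $H$ is $k$-\emph{uniform} if all its edges have size $k$. It is $k$-\emph{partite} if $V$ splits into $k$ parts, each meeting every edge in exactly one vertex. We write $E_v$ for the family of edges containing $v$, and $d_M(v)=|M\cap E_v|$ for the \emph{degree} of $v$ in a subfamily $M\subseteq E$.

A \emph{preference system} gives each vertex $v$ a linear order $\succ_v$ on $E_v$. Suppose that each vertex also has a positive integer \emph{capacity} $b(v)$. A subfamily $M\subseteq E$ is a $b$-\emph{matching} if $d_M(v)\le b(v)$ for all $v$. A vertex $v$ \emph{rejects} an edge $e\in E_v\setminus M$ if
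\[ d_M(v)=b(v) \quad\textrm{and}\quad e'\succ_v e \textrm{ for all } e'\in M\cap E_v.\]
The $b$-matching $M$ is \emph{stable} if every edge outside $M$ is rejected by at least one of its vertices.

Gale and Shapley~\cite{GS} showed that stable matchings always exist in bipartite graphs. They may fail to exist in a triangle with cyclic preferences, and also in $3$-partite hypergraphs~\cite{Al}. Nguyen and Vohra~\cite{NV}, studying the assignment of couples to hospitals, showed that existence can be restored by small changes in the capacities. We will be interested in the size of the necessary change. For $k\ge 2$ and $q\ge 1$, let $g(k,q)$ be the least integer $D$ with the following property: for every hypergraph of rank at most $k$, every preference system, and all capacities $b\le q$, there are capacities $b'$ with $b\le b'\le b+D$ for which a stable $b'$-matching exists. The triangle shows that $g(k,q)\ge 1$. The method of~\cite{NV} is to round the fractional stable matching provided by Scarf's lemma~\cite{Sc}. Cs\'aji~\cite{Cs} applied it to general hypergraphs. (His theorem changes each capacity by at most $k-1$ in either direction; the form below follows by starting from $b+k-1$.)
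\begin{theorem}[{\cite{Cs}}] \label{thm:Cs}
For all $k\ge 2$ and $q\ge 1$ we have $g(k,q)\le 2(k-1)$.
\end{theorem}
Berger and Holzman~\cite{BH} recently connected the case of unit capacities with the set cover problem. They proved that the integrality gap of $3$-set cover is $\frac{3}{2}$, and used this to cover the saturated vertices of a fractional stable matching in a $3$-uniform hypergraph by at most $\frac{|V|}{2}$ edges from its support. The family $M$ obtained in this way is a stable $b$-matching for $b(v)=\max\{1,d_M(v)\}$, and its average degree is at most $\frac{3}{2}$. For edges of size $k$ the integrality gap is asymptotic to $\ln k$, by results of Lov\'asz~\cite{Lo} and of de~A.~Moreira and Kohayakawa~\cite{dK}. This suggests that capacities of order $\log k$ might be needed. But a stable matching does not have to cover any prescribed set of vertices, so a large integrality gap is not by itself an obstacle.
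\begin{example} \label{ex:hyp}
Let $V$ be the set of non-zero vectors in $\mathbb{F}_2^r$, and take as edges the sets $\{v: \varphi(v)=1\}$ for the non-zero linear forms $\varphi$. The edges have size $k=2^{r-1}$, and $r=1+\log_2 k$ of them are needed to cover $V$. Any two edges meet. Hence, if all vertices rank the edges according to one common order, the best edge alone is a stable matching with unit capacities.
\end{example}
We know of no earlier lower bound on $g(k,q)$ that grows with $k$. Our main result is that the logarithm cannot be avoided.
\begin{theorem} \label{thm:unit}
We have $g(k,1)=\Theta(\log k)$. Moreover, for every sufficiently large $k$ there is a simple $k$-partite hypergraph with a preference system that has no stable $b$-matching for any capacities $b\le \frac{1}{65}\log_2 k$.
\end{theorem}
If repeated edges and edge sizes between $\frac{k}{5}$ and $k$ are allowed, our construction forces even the average degree to be $\Omega(\log k)$; see Proposition~\ref{pro:main}.

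For larger capacities a second obstacle appears, which comes from discrepancy theory. Let $\beta(k)$ be the largest discrepancy of a set system in which every element belongs to at most $k$ sets.
\begin{theorem} \label{thm:cap}
\begin{itemize}
\item[(a)] Fix $0<\alpha<1$. For $1\le q\le k^{\alpha}$ we have
\[ g(k,q)=\Theta\bigl(\log k+\sqrt{q\log k}\bigr),\]
where the implied constants depend only on $\alpha$.
\item[(b)] There is a constant $c>0$ such that $c\sqrt{k}\le g(k,q)\le 2\beta(k)$ for all $q\ge k$.
\end{itemize}
\end{theorem}
Beck and Fiala~\cite{BeF} conjectured that $\beta(k)=O(\sqrt{k})$, and under this bound the two sides of (b) have the same order. Bansal and Jiang~\cite{BJ} proved the conjectured bound for set systems with at most $2^{\sqrt{k}}$ elements. Our examples for (b) have polynomially many edges, so $\sqrt{k}$ is unconditionally the right order for hypergraphs with at most $2^{\sqrt{k}}$ edges.

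The upper bounds in both theorems combine Scarf's lemma with standard rounding techniques. The contribution of this paper lies in the lower bounds. They show that in the range of part (a) no method can beat rounding by more than a constant factor.

In the construction for Theorem~\ref{thm:unit}, each edge has a numerical level at each of its vertices. Against a family of $m$ edges we put forward an edge that is just above the worst of them at each covered vertex, and at level $0$ at the uncovered ones. To stay within a finite hypergraph, the levels must not drift upward when this is repeated. The only downward force comes from the uncovered vertices, which may be just a $2^{-m}$ fraction of all vertices. We use a tournament to limit how the levels of one edge may depend on the positions of the others, and we prove a lemma on tournaments which shows that this small force is then sufficient. The tools are collected in Section~2. Theorems~\ref{thm:unit} and~\ref{thm:cap} are proved in Sections~3 and~4.

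Berger and Holzman stated their result in terms of a weaker notion of stability. In Section~5 we show that this notion behaves differently for large $k$.

\section{Preliminaries}
We use Hoeffding's and Chernoff's inequalities and the Lov\'asz local lemma in their usual forms (see~\cite{AS}). We write $[N]=\{1,2,\ldots,N\}$.

\subsection{Rounding fractional stable matchings}
For $x\in[0,1]^E$ and $v\in V$, let $x(v)=\sum_{e\in E_v}x_e$. The following consequence of Scarf's lemma is due to Aharoni and Fleiner~\cite{AF} for unit capacities, and to Bir\'o and Fleiner~\cite{BiF} in general.
\begin{theorem}[{\cite{AF,BiF}}] \label{thm:frac}
For every hypergraph, preference system and capacities $b$ there is $x\in[0,1]^E$ with the following properties. First, $x(v)\le b(v)$ for all $v$. Second, every edge $e$ with $x_e<1$ has a vertex $v$ such that $x(v)=b(v)$ and $e'\succeq_v e$ for all $e'\in E_v$ with $x_{e'}>0$.
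\end{theorem}
A \emph{rounding} of $x$ is a family $M\subseteq E$ that contains every edge with $x_e=1$ and no edge with $x_e=0$. Its \emph{error} is $\max_v|d_M(v)-x(v)|$.
\begin{corollary} \label{cor:transfer}
Let $D$ be a positive integer. Suppose that in every hypergraph of rank at most $k$, every $x\in[0,1]^E$ with $\max_v x(v)\le q+D$ has a rounding of error at most $D$. Then $g(k,q)\le 2D$.
\end{corollary}
\begin{proof} Given capacities $b\le q$, apply Theorem~\ref{thm:frac} to $b+D$, and let $M$ be a rounding of error at most $D$ of the resulting $x$. Put $b'(v)=\max\{b(v),d_M(v)\}$, so that $b\le b'\le b+2D$. If $e\notin M$ then $x_e<1$. The vertex $v\in e$ given by Theorem~\ref{thm:frac} has $d_M(v)\ge x(v)-D=b(v)$, hence $d_M(v)=b'(v)$. It also prefers every edge of $M\cap E_v$ to $e$. Thus $v$ rejects $e$.
\end{proof}
The next lemma is of a well-known type. It combines digit-by-digit rounding, as in~\cite{LSV}, with repeated use of the local lemma, as in~\cite{LLRS}.
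\begin{lemma} \label{lem:round}
There is an absolute constant $C$ with the following property. Let $k\ge2$ and $Q\ge 1$ be integers with $C\sqrt{Q\ln(kQ)}\le Q$. In a hypergraph of rank at most $k$, every $x\in[0,1]^E$ with $\max_v x(v)\le Q$ has a rounding of error at most $C\sqrt{Q\ln(kQ)}$.
\end{lemma}
\begin{proof} Choose $C$ so that for all $k\ge 2$ and $Q\ge1$
\begin{equation} \label{eq:sum}
1+\sum_{j\ge1}2^{1-j/2}\sqrt{Q\ln(2^{j+4}kQ)}\le C\sqrt{Q\ln(kQ)}.
\end{equation}
First round every $x_e$ down to a multiple of $2^{-J}$, with $J$ so large that each $x(v)$ changes by at most $1$. Then perform steps $j=J,J-1,\ldots,1$. Before step $j$ all entries are multiples of $2^{-j}$, and we will see that this step changes each $x(v)$ by at most the $j$-th term of the sum in (\ref{eq:sum}). In particular $x(v)\le 2Q$ throughout.

Let $F$ be the family of edges whose entries are odd multiples of $2^{-j}$. Each vertex is in at most $s=2^{j+1}Q$ of them. Give the edges of $F$ independent random signs. The probability that the signs at a given vertex add up to more than $\sqrt{2s\ln(8sk)}$ in absolute value is at most $\frac{1}{4sk}$. This event is mutually independent of all but at most $sk$ of the corresponding events at other vertices. By the local lemma there are signs for which none of these events occurs. Add $\pm 2^{-j}$ to the entries in $F$ accordingly. All entries are now multiples of $2^{-(j-1)}$ in $[0,1]$, and each $x(v)$ has changed by at most the stated amount. Entries equal to $0$ or $1$ never change, so the final vector describes a rounding of $x$.
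\end{proof}
\begin{corollary} \label{cor:upper}
For $q\le k$ we have $g(k,q)=O(\log k+\sqrt{q\log k})$. For all $q$ we have $g(k,q)\le 2\beta(k)$.
\end{corollary}
\begin{proof} Let $C'$ be a large constant, $D=\lceil C'\sqrt{(q+\ln k)\ln k}\,\rceil$ and $Q=q+D$. If $q\le k$ then $Q\le 3C'(q+\ln k)\le 6C'k$, and therefore
\[ C\sqrt{Q\ln(kQ)}\le O\bigl(\sqrt{C'\ln C'}\bigr)\sqrt{(q+\ln k)\ln k}\le D\le Q.\]
The first assertion follows from Lemma~\ref{lem:round} and Corollary~\ref{cor:transfer}.

Lov\'asz, Spencer and Vesztergombi~\cite{LSV} proved that every $x\in[0,1]^E$ has a rounding whose error is at most the largest discrepancy of a set system $(E_v\cap F)_{v\in V}$ with $F\subseteq E$. This is at most $\beta(k)$, so Corollary~\ref{cor:transfer} also gives the second assertion.
\end{proof}

\subsection{Tournaments}
In a tournament we write $a\to a'$ if $a$ beats $a'$, and $N^+(a)=\{a': a\to a'\}$. Note that $a\notin N^+(a)$. We begin with a classical fact.
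\begin{lemma}[{\cite{Er}}] \label{lem:Er}
For every $\ell\ge1$ there is a tournament on $8^{\ell}$ vertices in which every set of at most $\ell$ vertices is contained in some $N^+(a)$.
\end{lemma}
Indeed, a random tournament fails with probability at most $8^{\ell^2}(1-2^{-\ell})^{8^{\ell}-\ell}<1$.

The next lemma is the key to our construction. It says that one can pick a member of a random set of vertices in such a way that picking $a$ reveals nothing about which vertices of $N^+(a)$ are in the set. In a transitive tournament one picks the member that beats all the others. For general tournaments we correct this rule along a median order (see~\cite{HT} for this notion).
\begin{lemma} \label{lem:select}
Let $A$ be the vertex set of a tournament. There are functions $w_a:2^A\to[0,1]$, $a\in A$, such that:
\begin{itemize}
\item[(a)] $w_a(B)=0$ if $a\notin B$.
\item[(b)] $\sum_{a\in A}w_a(B)=1$ if $B\ne\emptyset$.
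\item[(c)] If $B$ is a uniformly random subset of $A$, then for each $a$ the conditional expectation of $w_a(B)$ given $B\cap N^+(a)$ is constant.
\end{itemize}
\end{lemma}
\begin{proof} Label the vertices $1,2,\ldots,n$ so as to maximize the number of pairs $t<s$ with $t\to s$. Then, for all $t<s$, the vertex $t$ beats at least half of $t+1,\ldots,s$, and the vertex $s$ is beaten by at least half of $t,\ldots,s-1$. Otherwise, moving $t$ just after $s$, or $s$ just before $t$, would give a better labeling.

For $t<s$, let $p(t,s)$ be the number of vertices $u$ with $t<u<s$ and $u\to s$. We claim that for every $t$
\begin{equation} \label{eq:kraft}
\sum_{s>t,\ s\to t}2^{-p(t,s)}\le 1.
\end{equation}
Let $s$ be the $i$-th vertex after $t$ that beats $t$. By the first property above, $s-t\ge 2i$. By the second, at least $i$ of the vertices $t,\ldots,s-1$ beat $s$. As $t$ is not one of them, $p(t,s)\ge i$. This proves (\ref{eq:kraft}).

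Define $r_n,r_{n-1},\ldots,r_1$, in this order, by
\[ r_t=1-\frac12\sum_{s>t,\ s\to t}r_s2^{-p(t,s)}.\]
By (\ref{eq:kraft}) all these numbers lie in $[0,1]$. For a non-empty set $B$ with least element $t$, put
\begin{eqnarray*}
w_s(B) & = & r_s2^{-p(t,s)} \quad\textrm{for } s\in B \textrm{ with } s\to t,\\
w_t(B) & = & 1-\sum_{s\in B,\ s\to t}r_s2^{-p(t,s)}.
\end{eqnarray*}
All other values are $0$. By (\ref{eq:kraft}) the values lie in $[0,1]$, and (a) and (b) are clear.

To prove (c), fix $s$, and let $P$ be the number of vertices $u<s$ that beat $s$. Condition on $B\cap N^+(s)$. Then $s$ and the vertices that beat $s$ still belong to $B$ independently with probability $\frac12$. We show that the conditional expectation of $w_s(B)$ is always $r_s2^{-P-1}$.

\vspace{5pt}

\noindent \underline{Case I}. $B\cap N^+(s)$ has no element smaller than $s$.

Here $w_s(B)$ can be non-zero only if $s=\min B$. This happens when $s\in B$ and the $P$ earlier vertices that beat $s$ are not in $B$, an event of probability $2^{-P-1}$. Given this event, each later vertex that beats $s$ is in $B$ with probability $\frac12$, so the expectation of $w_s(B)$ is $r_s$.

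\vspace{5pt}

\noindent \underline{Case II}. The least element $t$ of $B\cap N^+(s)$ is smaller than $s$.

Here $w_s(B)$ can be non-zero only if $s\in B$ and $t=\min B$, and then it equals $r_s2^{-p(t,s)}$. Exactly $P-p(t,s)$ vertices before $t$ beat $s$, and the other vertices before $t$ are known not to be in $B$. So the event in question has probability $2^{-P+p(t,s)-1}$, and the expectation is again $r_s2^{-P-1}$.
\end{proof}

\subsection{Nearly independent signs}
For a real function $f$ on a finite set $V$, let $\Ex f$ be its average. Suppose that a function $\chi_a:V\to\{-1,1\}$ is given for each $a$ in a finite set $\Lambda$. For $T\subseteq\Lambda$ we write $\chi_T=\prod_{a\in T}\chi_a$. We call the family $(\varepsilon,r)$-\emph{biased} if $|\Ex\chi_T|\le\varepsilon$ whenever $1\le|T|\le r$; such families were studied by Naor and Naor~\cite{NN}. We need two standard facts about them.
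\begin{lemma} \label{lem:bias}
If $|V|\ge 2\varepsilon^{-2}(r\ln|\Lambda|+1)$, then an $(\varepsilon,r)$-biased family exists.
\end{lemma}
\begin{proof} Choose all the values $\chi_a(v)$ independently and uniformly. There are at most $|\Lambda|^r$ sets $T$ to consider, and each of them fails with probability at most $2e^{-\varepsilon^2|V|/2}<|\Lambda|^{-r}$.
\end{proof}
\begin{lemma} \label{lem:spec}
Let the family be $(\delta^2/2,2m)$-biased, and let $h:V\to[0,1]$. Then fewer than $2\delta^{-2}$ sets $T\subseteq\Lambda$ of size at most $m$ satisfy $|\Ex(h\chi_T)|>\delta$.
\end{lemma}
\begin{proof} Let $T_1,\ldots,T_s$ be these sets, and assume $s\ge1$. Let $\psi=\sum_i\pm\chi_{T_i}$, where the $i$-th sign is that of $\Ex(h\chi_{T_i})$. Since $\chi_T\chi_{T'}=\chi_{T\triangle T'}$, the Cauchy-Schwarz inequality gives
\[ s^2\delta^2<\bigl(\Ex(h\psi)\bigr)^2\le\Ex\psi^2\le s+\frac{s^2\delta^2}{2}.\]
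Hence $s<2\delta^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unit}}
The lower bound comes from a hypergraph in which the edges are large and every stable matching has many of them.
\begin{proposition} \label{pro:main}
Let $m$ be sufficiently large, and let $k\ge 2^{13m}$. There is a hypergraph on $k$ vertices, with a preference system, such that:
\begin{itemize}
\item[(a)] Every edge has at least $\frac{k}{5}$ and fewer than $k$ vertices.
\item[(b)] For all capacities $b$, every stable $b$-matching has more than $m$ edges.
\end{itemize}
\end{proposition}
Subsection~3.1 derives the theorem from this proposition. The hypergraph is defined in Subsection~3.2, and part (b) is proved in Subsection~3.3.

\subsection{Proof of Theorem~\ref{thm:unit} from Proposition~\ref{pro:main}}
The bound $g(k,1)=O(\log k)$ is contained in Corollary~\ref{cor:upper}. For the rest, let $k$ be large, let $m=\lfloor\frac{1}{13}\log_2k\rfloor$, and take the hypergraph $H=(V,E)$ of the proposition. In any stable $b$-matching of $H$ the average degree is at least
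\[ \frac{m+1}{5}>\frac{\log_2k}{65},\]
so some capacity exceeds $\frac{1}{65}\log_2k$. In particular $g(k,1)=\Omega(\log k)$.

For every $e\in E$ and every $v\in V\setminus e$, add to $e$ a new vertex $(e,v)$ that lies in no other edge. The new hypergraph is $k$-partite, with one part for each $v\in V$, consisting of $v$ and the vertices $(e,v)$. It is simple, because every edge has received a new vertex. A new vertex never rejects its edge: if the edge is not in the matching, the vertex has degree $0$, which is below its capacity. So every stable $b$-matching of the new hypergraph gives one of $H$, and the same bound applies. \qed

\subsection{The construction}
Set
\[ K=2^{m+2},\qquad \delta=2^{-2m-2},\qquad \ell=m+2m\delta^{-2}.\]
Let $\Lambda$ be the vertex set of a tournament given by Lemma~\ref{lem:Er} for this $\ell$. We call the elements of $\Lambda$ \emph{names}. Let $V$ be a set of size $k$. Since
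\[ 8\delta^{-4}(2m\ln|\Lambda|+1)=O(m^22^{12m}),\]
Lemma~\ref{lem:bias} provides, for large $m$, a $(\delta^2/2,2m)$-biased family $(\chi_a)_{a\in\Lambda}$ on $V$.

Consider pairs $(a,f)$ consisting of a name $a$ and a function $f:V\to\{0,\frac1K,\frac2K,\ldots,1\}$. We call such a pair \emph{admissible} if it satisfies the following two conditions:
\begin{itemize}
\item[($\alpha$)] $\Ex f\le\frac12$.
\item[($\beta$)] $|\Ex(f\chi_T)|\le\delta$ for every $T\subseteq\Lambda$ with $|T|\le m$ and $T\nsubseteq N^+(a)$.
\end{itemize}
For example, $(a,0)$ is admissible. The hypergraph has one edge for each admissible pair $(a,f)$, namely
\[ \{v\in V:\ \chi_a(v)=1 \textrm{ and } f(v)<1\}.\]
We identify this edge with the pair, and call $f(v)$ its \emph{level} at $v$. Each vertex prefers edges of higher level, and breaks ties arbitrarily.

Let us check part (a) of the proposition. By ($\alpha$), and by ($\beta$) with $T=\{a\}$, the fraction of vertices that lie in the edge $(a,f)$ is at least
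\[ \Ex\Bigl(\frac{1+\chi_a}{2}\,(1-f)\Bigr)=\frac{1-\Ex f+\Ex\chi_a-\Ex(f\chi_a)}{2}\ge\frac14-\frac{\delta^2}{4}-\frac{\delta}{2}\ge\frac15.\]
The edge is not all of $V$, because $\Ex\chi_a<1$.

\subsection{No stable matching has $m$ or fewer edges}
Let $M$ be a $b$-matching with at most $m$ edges. We will find an edge outside $M$ that no vertex rejects.

Let $A$ be the set of names of the edges in $M$. For each $a\in A$, choose one edge $(a,f_a)\in M$ with this name. For $v\in V$ let
\[ B(v)=\{a\in A:\chi_a(v)=1\}.\]
Define $h:V\to\{0,\frac1K,\ldots,1\}$ by
\[ h(v)=\begin{cases} 0 & \textrm{if } B(v)=\emptyset,\\[2pt]
\min\bigl\{1,\ \frac1K+\min_{a\in B(v)}f_a(v)\bigr\} & \textrm{otherwise.}\end{cases}\]
\begin{claim} \label{cl:mean}
$\Ex h\le\frac12$.
\end{claim}
\begin{proof} Apply Lemma~\ref{lem:select} to the tournament induced on $A$. A minimum is at most a weighted average, so parts (a) and (b) of that lemma give
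\begin{equation} \label{eq:avg}
h(v)\le\frac1K+\sum_{a\in A}f_a(v)\,w_a(B(v))\quad\textrm{for all } v\in V.
\end{equation}
Identify a set $B\subseteq A$ with the vector $\sigma\in\{-1,1\}^A$ that equals $1$ exactly on $B$, and expand $w_a$ in the Fourier basis of this cube:
\[ w_a(B)=\sum_{T\subseteq A}\hat w_a(T)\prod_{a'\in T}\sigma_{a'}.\]
Here $\hat w_a(T)$ is the average of $w_a(B)\prod_{a'\in T}\sigma_{a'}$ over all $B\subseteq A$. Since $w_a\ge0$, we have $|\hat w_a(T)|\le\hat w_a(\emptyset)$. Parts (a) and (b) of Lemma~\ref{lem:select} give
\begin{equation} \label{eq:total}
\sum_{a\in A}\hat w_a(\emptyset)=1-2^{-|A|}\le 1-2^{-m}.
\end{equation}
Substituting $B=B(v)$ in the expansion and averaging over $V$, we get
\[ \frac{1}{|V|}\sum_{v\in V}f_a(v)\,w_a(B(v))=\sum_{T\subseteq A}\hat w_a(T)\,\Ex(f_a\chi_T).\]
The term $T=\emptyset$ is at most $\frac12\hat w_a(\emptyset)$, by ($\alpha$). If $T$ is a non-empty subset of $N^+(a)$, then $\hat w_a(T)=0$ by Lemma~\ref{lem:select}(c). Every other $T$ is covered by ($\beta$), and contributes at most $\delta\hat w_a(\emptyset)$. The sum is therefore at most $(\frac12+2^m\delta)\hat w_a(\emptyset)$. Combining this with (\ref{eq:avg}) and (\ref{eq:total}), we obtain
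\[ \Ex h\le 2^{-m-2}+(1-2^{-m})\Bigl(\frac12+2^{-m-2}\Bigr)\le\frac12. \qedhere\]
\end{proof}
\begin{claim} \label{cl:name}
There is a name $a^*\notin A$ such that $(a^*,h)$ is admissible.
\end{claim}
\begin{proof} Let $L$ be the union of $A$ and all sets $T$ with $|T|\le m$ and $|\Ex(h\chi_T)|>\delta$. By Lemma~\ref{lem:spec}, $|L|\le m+2m\delta^{-2}=\ell$. Hence some name $a^*$ has $L\subseteq N^+(a^*)$. Then $a^*\notin A$, and ($\beta$) holds for $(a^*,h)$. Condition ($\alpha$) is Claim~\ref{cl:mean}.
\end{proof}
Thus $e=(a^*,h)$ is an edge outside $M$. Let $v$ be any of its vertices, so that $h(v)<1$. If $B(v)=\emptyset$, then $v$ lies in no edge of $M$. Its degree is below its capacity, and it does not reject $e$. If $B(v)\ne\emptyset$, then some $a\in B(v)$ has $f_a(v)=h(v)-\frac1K$. As $\chi_a(v)=1$ and $f_a(v)<1$, the edge $(a,f_a)\in M$ contains $v$, and $v$ prefers $e$ to it. Again $v$ does not reject $e$. So $M$ is not stable, and Proposition~\ref{pro:main} is proved. \qed

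\section{Proof of Theorem~\ref{thm:cap}}
The upper bounds were given in Corollary~\ref{cor:upper}. The lower bounds follow from Theorem~\ref{thm:unit} and the next proposition, which also allows the capacities to be lowered.
\begin{proposition} \label{pro:disc}
Let $N$ be even, and let $\lambda$ and $R$ be integers with $1\le\lambda\le\frac{N}{16}$ and $R\ge120Ne^{64\lambda^2/N}$. There is a hypergraph of rank at most $R+1$, with a preference system and capacities $b\le 2N$, that has no stable $b'$-matching for any $b'$ with $\max_v|b'(v)-b(v)|\le\frac{\lambda}{4}$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:cap} from Proposition~\ref{pro:disc}}
As $g(k,q)\ge1$, we may assume that $k$ is large. If $q<\ln k$, the required bound is $\Omega(\log k)$, and it follows from $g(k,q)\ge g(k,1)$. Suppose that $q\ge\ln k$. Let $N$ be the largest even integer not exceeding $\min\{\frac q2,\frac{k}{1000}\}$, let $R=k-1$, and put
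\[ \lambda=\Bigl\lfloor\min\Bigl\{\frac{N}{16},\ \frac18\sqrt{N\ln\frac{R}{120N}}\Bigr\}\Bigr\rfloor.\]
The proposition gives $g(k,q)>\frac{\lambda}{4}$. If $q\le k^{\alpha}$, then $N\ge\frac q3\ge\frac13\sqrt{q\ln k}$ and $\ln\frac{R}{120N}\ge\frac{1-\alpha}{2}\ln k$, so $\lambda=\Omega(\sqrt{q\log k})$. If $q\ge k$, then $N=\Theta(k)$ and $\frac{R}{120N}\ge8$, so $\lambda=\Omega(\sqrt k)$. \qed

\subsection{The construction}
We say that two sets $X,A\subseteq[N]$ \emph{agree} at $i$ if $i$ belongs to both or to neither. Let $\mathrm{agr}(X,A)$ be the number of such $i$.
\begin{claim} \label{cl:sets}
There are sets $A_1,\ldots,A_R\subseteq[N]$ such that every $X\subseteq[N]$ satisfies $\mathrm{agr}(X,A_j)\le\frac N2-2\lambda$ for at least $N$ indices $j$.
\end{claim}
\begin{proof} For even $N$ and an integer $0\le t\le\frac N8$, a sum of $N$ independent fair bits is at most $\frac N2-t$ with probability at least $\frac1{15}e^{-16t^2/N}$ (see~\cite[Proposition~7.3.2]{MV}). Choose the $A_j$ independently and uniformly, and take $t=2\lambda$. For a fixed $X$, the expected number $\mu$ of suitable indices is at least $8N$. By Chernoff's inequality, there are fewer than $\frac\mu2$ of them with probability at most $e^{-\mu/8}<2^{-N}$. A union bound over $X$ proves the claim.
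\end{proof}
A stable matching in our hypergraph will select a set $X$, and about $N$ of the sets $A_j$ that are far from $X$. These sets will then vote on each element of $X$, forcing $X$ to be close to them on average.

The hypergraph is a circuit of threshold gates. Circuits built from preferences are familiar from hardness proofs for fractional stability problems, e.g.~\cite{KPR}. A \emph{gate} with \emph{threshold} $\theta\in\{0,1,\ldots,N\}$ is a vertex of capacity $2N$ whose edges fall into three groups. It likes best its \emph{inputs}, then $2N-\theta$ \emph{fillers}, and least its \emph{outputs}. The order within each group is arbitrary. The fillers contain no other vertex.

Apart from the fillers, the edges are $x_1,\ldots,x_N$, $y_1,\ldots,y_R$, and for each $j\in[R]$ a family $Z_j$ of $N-|A_j|$ edges. The vertices, with the edges containing them, are as follows.
\begin{itemize}
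\item For each $j\in[R]$, a gate $u_j$ with threshold $N-|A_j|$. Its inputs are the $x_i$ with $i\notin A_j$, and its outputs are the edges of $Z_j$.
\item For each $j\in[R]$, a gate $v_j$ with threshold $\frac N2-\lambda$. Its inputs are the $x_i$ with $i\in A_j$ and the edges of $Z_j$, and its output is $y_j$.
\item For each $i\in[N]$, a gate $w_i$ with threshold $\frac N2$. Its inputs are the $y_j$ with $i\notin A_j$, and its output is $x_i$.
\item A vertex $z$ of capacity $N$, which lies in all the $y_j$ and ranks them arbitrarily.
\end{itemize}
Each $x_i$ has $R+1$ vertices, each $y_j$ has at most $N+2$, and every other edge has at most $2$. So the rank is $R+1$.

\subsection{No stable matching exists for nearby capacities}
Let $D=\frac\lambda4$, and note that $D\le\frac{N}{64}$. Suppose that $M$ is a stable $b'$-matching, where $|b'(v)-b(v)|\le D$ for all $v$. Put
\[ X=\{i: x_i\in M\},\qquad Y=\{j:y_j\in M\}.\]
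The capacity of $z$ gives $|Y|\le N+D$.
\begin{claim} \label{cl:gate}
Consider a gate with threshold $\theta$ that has $I$ inputs and $O$ outputs in $M$.
\begin{itemize}
\item[(a)] The gate rejects none of its inputs.
\item[(b)] If $O>0$, then $I+O\le\theta+D$.
\item[(c)] If the gate rejects an output, then $I+O\ge\theta-D$.
\end{itemize}
\end{claim}
\begin{proof} To reject an input, the gate would have to fill its capacity with inputs. But $I\le N+D<2N-D$ at every gate, which proves (a). If $O>0$, the gate rejects no filler, so all its fillers are in $M$, and $I+O+2N-\theta\le 2N+D$. This is (b). A gate that rejects an edge is full, so $I+O+2N-\theta\ge 2N-D$. This is (c).
\end{proof}
\begin{claim} \label{cl:read}
The number of inputs of $v_j$ in $M$ differs from $\mathrm{agr}(X,A_j)$ by at most $D$.
\end{claim}
\begin{proof} At the gate $u_j$ we have $\theta-I=|[N]\setminus(X\cup A_j)|$ and $O=|M\cap Z_j|$. The gate $v_j$ has $|X\cap A_j|+O$ inputs in $M$, so it suffices to show that $|O-(\theta-I)|\le D$. The inequality $O\le\theta-I+D$ is trivial if $O=0$, and otherwise follows from Claim~\ref{cl:gate}(b). The inequality $O\ge\theta-I-D$ is trivial if $Z_j\subseteq M$, since then $O=\theta$. Otherwise some edge of $Z_j$ is rejected. By Claim~\ref{cl:gate}(a) it is rejected by $u_j$, and Claim~\ref{cl:gate}(c) applies.
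\end{proof}
If $j\in Y$, then by Claim~\ref{cl:gate}(b) the gate $v_j$ has fewer than $\frac N2-\lambda+D$ inputs in $M$. Using Claim~\ref{cl:read} and $\lambda=4D$, we get
\begin{equation} \label{eq:far}
\mathrm{agr}(X,A_j)<\frac N2-2D\quad\textrm{for all } j\in Y.
\end{equation}
Similarly, if $v_j$ rejects $y_j$, then $\mathrm{agr}(X,A_j)\ge\frac N2-\lambda-2D>\frac N2-2\lambda$. So for each of the indices $j$ given by Claim~\ref{cl:sets}, the edge $y_j$ is either in $M$ or rejected by $z$. If all these edges are in $M$ then $|Y|\ge N$, and otherwise $z$ is full. In both cases
\begin{equation} \label{eq:votes}
N-D\le|Y|\le N+D.
\end{equation}

Now fix $i\in[N]$, and let $n_i$ be the number of $j\in Y$ with $i\notin A_j$. This is the number of inputs of $w_i$ in $M$. If $i\in X$, then $n_i\le\frac N2+D$ by Claim~\ref{cl:gate}(b), and $|Y|-n_i$ of the sets $A_j$, $j\in Y$, agree with $X$ at $i$. If $i\notin X$, then $x_i$ is rejected, and by Claim~\ref{cl:gate}(a) it is rejected by $w_i$. So $n_i\ge\frac N2-D$, and $n_i$ of these sets agree with $X$ at $i$. By (\ref{eq:votes}), in both cases at least $\frac{|Y|}{2}-\frac{3D}{2}$ of the sets agree with $X$ at $i$. Summing over $i$ and using $|Y|\ge\frac{3N}{4}$, we obtain
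\[ \frac1{|Y|}\sum_{j\in Y}\mathrm{agr}(X,A_j)\ge\frac N2-\frac{3DN}{2|Y|}\ge\frac N2-2D.\]
This contradicts (\ref{eq:far}), and proves Proposition~\ref{pro:disc}. \qed

\section{Stable sets of $k$-tuples}
Following Berger and Holzman~\cite{BH}, call a family $S\subseteq E$ a \emph{stable set} if for every $e\in E$ there are $v\in e$ and $e'\in S\cap E_v$ with $e'\succeq_v e$. Here a vertex compares $e$ with its best edge in $S$, whereas in a stable $b$-matching it compares $e$ with its worst one. Every stable $b$-matching is therefore a stable set.

For triples the two notions lead to the same worst case: the bound $\frac{|V|}{2}$ of~\cite{BH} is attained by a stable $b$-matching, and is shown there to be sharp even for stable sets. For large $k$ they differ. This follows from a theorem on elections, first proved with a larger constant by Jiang, Munagala and Wang~\cite{JMW}. The constant below is given by Charikar, Ramakrishnan and Wang~\cite{CRW}, building on~\cite{CLR,SNL}.
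\begin{theorem}[{\cite{JMW,CRW}}] \label{thm:vote}
Suppose that each of $n$ voters has a linear order on a finite set of candidates. For every $m\ge1$ there is a set $S$ of at most $m$ candidates such that no candidate is preferred to all members of $S$ by more than $4.92\,n/m$ voters.
\end{theorem}
\begin{corollary} \label{cor:weak}
Let $H$ be a hypergraph on $n$ vertices whose edges have size at least $r$. For every preference system, $H$ has a stable set of at most $4.92\,n/r+1$ edges.
\end{corollary}
\begin{proof} Let the vertices be the voters and the edges the candidates. Voter $v$ ranks $E_v$ first, according to $\succ_v$, and then the other edges. Apply Theorem~\ref{thm:vote} with $m=\lfloor4.92\,n/r\rfloor+1$. An edge $e$ is preferred to all members of $S$ by fewer than $r$ voters. So some $v\in e$ ranks a member of $S$ at least as high as $e$, and this member lies in $E_v$.
\end{proof}
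In particular, the hypergraph of Proposition~\ref{pro:main} has a stable set of at most $25$ edges, although its stable $b$-matchings can be made to need $\Omega(\log k)$ edges.

By Corollary~\ref{cor:weak}, a uniform hypergraph always has a stable set of bounded average degree. Our last result shows that the maximum degree must still be nearly logarithmic.
\begin{theorem} \label{thm:weak}
Let $s(k)$ be the least integer such that every hypergraph of rank at most $k$, with any preference system, has a stable set of maximum degree at most $s(k)$. Then
\[ s(k)=\Omega\Bigl(\frac{\log k}{\log\log k}\Bigr)\quad\textrm{and}\quad s(k)=O(\log k).\]
\end{theorem}
The proof uses digraphs without short cycles in which every small set has a common in-neighbor. Their existence was proved by Anbalagan et al.~\cite{AHL} using additive number theory, and their relation to elections is discussed in~\cite{CLR}. We need a bound on their size, so we give a direct construction.
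\begin{lemma} \label{lem:girth}
For every $t\ge2$ there is a digraph on at most $\exp(t^{O(t)})$ vertices that has no directed cycle of length at most $t$ (including loops), and in which every set of at most $t$ vertices has a common in-neighbor.
\end{lemma}
\begin{proof} The vertices are the sequences $(P_0,P_1,\ldots,P_t)$ of subsets of $[2t^t]$ such that $|P_0|=1$, and $|P_i|\le t^i$ and $P_i\cap P_0=\emptyset$ for $i=1,\ldots,t$. There is an arc from $(P_i)$ to $(P'_i)$ if $P'_{i-1}\subseteq P_i$ for $i=1,\ldots,t$. A cycle of length $j\le t$ through $(P_i)$ would give $P_0\subseteq P_j$, which is excluded. Given at most $t$ vertices, let $P_i$ be the union of their $(i-1)$-th sets, for $i=1,\ldots,t$. Since $t+t^2+\cdots+t^t<2t^t$, there is a singleton $P_0$ disjoint from all these unions. The resulting sequence is a common in-neighbor.
\end{proof}

\noindent {\it Proof of Theorem~\ref{thm:weak}.} \,The upper bound follows from $s(k)\le g(k,1)+1$. For the lower bound, fix $t\ge2$, and call the vertices of the digraph in Lemma~\ref{lem:girth} names. The edges of our hypergraph are indexed by the pairs $(a,L)$, where $a$ is a name and $L$ is a set of at most $t$ out-neighbors of $a$. Thus $\ln|E|\le t^{O(t)}$. There are $n$ vertices, and each is given an independent, uniformly random linear order on the names. A vertex lies in the edge $(a,L)$ if its order puts $a$ above all of $L$. It ranks its edges $(a,L)$ according to the position of $a$ in its order, breaking ties arbitrarily.

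Consider $t$ edges $(a_1,L_1),\ldots,(a_t,L_t)$, not necessarily distinct. They involve at most $t^2+t$ names. The names $a_1,\ldots,a_t$ span no directed cycle, so the distinct ones among them can be listed with all arcs between them pointing forward. With probability at least $(t^2+t)^{-t}$, a random order ranks them, as listed, above all the other names involved. A vertex with such an order lies in all $t$ edges. Hence, if
\[ n=\bigl\lfloor(t^2+t)^t\,t\ln|E|\bigr\rfloor+1,\]
a union bound shows that the orders can be chosen so that any $t$ edges have a common vertex. In particular, no edge is empty.

Let $S$ be a family of at most $t$ edges, let $L$ be the set of their first coordinates, and let $a^*$ be a common in-neighbor of $L$. Every vertex of the edge $(a^*,L)$ strictly prefers it to all its edges in $S$, so $S$ is not a stable set. Thus every stable set has more than $t$ edges, and so has a vertex of degree at least $t$. The rank is at most $n=t^{O(t)}$, which gives the lower bound. \qed

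\vspace{10pt}

We do not know which of the two bounds in Theorem~\ref{thm:weak} is the right one. We have also not determined the leading constants. In particular, it remains open whether the average degree of a stable $b$-matching in a $k$-uniform hypergraph can be forced to be $(1-o(1))\ln k$, matching the integrality gap of $k$-set cover.

\end{document}
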